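# Near-Minimax-Optimal Semi-Bandit Learning for Monotone Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning for adaptive stochastic optimization problems, such as stochastic knapsack and Pandora's box, in which $n$ independent items have unknown distributions and only probed items are observed. When the optimal value is monotone under stochastic dominance, any offline approximation algorithm is known to yield regret $\widetilde O(n\sqrt{mK})$, where $m$ is the support size and $K$ is the number of episodes. We show that the minimax rate is $\widetilde\Theta(\sqrt{nK})$, with only logarithmic dependence on $m$. If observed values may be freely rounded down, the same rate holds for arbitrary distributions, including continuous ones. For the Conditional Value at Risk (CVaR) at level $\tau$, the rate is $\widetilde\Theta(\sqrt{\tau^{-1}nK})$. It follows that $\widetilde O(n/\varepsilon^2)$ samples suffice for these problems, a bound previously proved under *strong* monotonicity. Our algorithm calls the offline algorithm once per episode and runs in polynomial time.

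## 1 Introduction

Adaptive stochastic optimization asks how to act when the inputs of a problem are random and are revealed only when probed. Examples include search with inspection costs (Weitzman, 1979), packing jobs of uncertain size (Dean et al., 2008) and combinatorial selection with costly information (Singla, 2018). Algorithms for these problems take the input distributions as given. Often the distributions must instead be learned while the problem is solved repeatedly, and the learner sees only the inputs it probes. This is called *semi-bandit* feedback.

Agarwal et al. (2024) identified a single property that makes such learning possible. For product distributions, write $E\succeq D$ if each marginal of $E$ stochastically dominates the corresponding marginal of $D$. A problem is *monotone* if
$$E\succeq D\quad\Longrightarrow\quad \mathrm{OPT}(E)\ge \mathrm{OPT}(D).\tag{1}$$
This condition concerns only the optimal value. The payoff of a particular policy may depend on the inputs arbitrarily. For $n$ items with known supports of size $m$, they turn any offline $\alpha$-approximation into a learner with $\alpha$-regret $\widetilde O(n\sqrt{mK})$. The lower bound from multi-armed bandits is $\Omega(\sqrt{nK})$. The two differ by a factor of $\sqrt{nm}$, and the upper bound is vacuous for large supports.

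We close this gap up to logarithmic factors. Under the same hypotheses, our algorithm Monotone-UCB has $\alpha$-regret $\widetilde O(\sqrt{nK})$. We then remove the support size altogether for problems with *free disposal*, meaning that it never hurts to treat a value as worse than it is. Both results extend to CVaR with the optimal dependence on the risk level.

Our extension to CVaR draws on the analysis of CVaR reinforcement learning (RL) by Wang, Kallus and Sun (2023). They work with a state augmented by a budget, and show that the added coordinate needs no exploration. Samples are shared across all budgets, a Bernstein bonus charges each step according to its variance, and the variances within an episode add up to the variance of a single shortfall. Our augmented state is the entire history, so that $n$ distributions drive an exponentially large Markov decision process (MDP).

Wang et al. use concentration uniformly over the scalar budget, whereas the value functions of a black-box policy are arbitrary and depend on the data. Our main new ingredient handles such value functions. The learner keeps a convex *set* of optimistic models and moves within it by a multiplicative update, driven by the value functions it has encountered.

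### 1.1 Related Literature

**Semi-bandit stochastic optimization:** The closest work is Agarwal et al. (2024). They also treat continuous distributions when the offline policy compares each value with a bounded number of thresholds, and they consider weaker feedback models, which we do not. Liu et al. (2025) obtained $\widetilde O(\sqrt{nK})$ for the classical Pandora's box and prophet problems, using Bernstein-type optimistic distributions and the structure of the optimal policies. Stochastically dominant confidence bounds appear earlier in Chen et al. (2016), who obtained $\widetilde O(\sqrt{ndK})$ for non-adaptive selection of $d$ items with a monotone reward. Theorem 6.1 removes the factor $\sqrt d$. Gatmiry et al. (2024) study the harder setting in which only the payoff is observed.

**Learning on product distributions:** Guo et al. (2021) proved sample complexity $\widetilde\Theta(nm/\varepsilon^2)$ for general problems and $\widetilde\Theta(n/\varepsilon^2)$ for *strongly* monotone ones. Strong monotonicity asks that the optimal policy for $D$ itself do at least as well on every $E\succeq D$. We show that (1) suffices on known supports. Shifting the empirical distribution by a Bernstein band, and comparing it with a shifted copy of the truth in an information divergence, is due to Guo et al. (2019, 2021). Lemma A.2 is a version of their estimate.

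**CVaR RL:** Budget augmentation is due to Bäuerle and Ott (2011), and summing variances along an episode is central to Azar et al. (2017). Wang et al. (2023) combine the two. Our rounding argument resembles their discretization coupling, which builds on Bastani et al. (2022).

**Online model fitting:** Fitting a model by no-regret learning on the learner's own trajectories appears in Ross and Bagnell (2012), and with value-based losses in Vemula et al. (2023). Multiplicative updates with relative-entropy projections are standard (Csiszár, 1975; Herbster and Warmuth, 2001), as is testing forecasts by betting (Shafer and Vovk, 2019). We run such an update inside a set whose members are all optimistic, which provides exploration.

## 2 Problem Setup

Item $i\in[n]$ has a value $X_i\in[0,1]$ with unknown law $D_i$. The values are independent, with joint law $D$. Items for which smaller values are better, such as sizes, are reflected.

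A *policy* $\sigma$ draws a random seed and then probes items one at a time, each at most once, based on the values seen so far. When it stops, it earns a payoff in $[0,1]$. The payoff is a known function of the policy, the seed and the values seen. The problem specifies which policies are feasible. Let $R(\sigma,D)$ denote the random payoff. For $\tau\in(0,1]$, the objective is
$$\mathrm{CVaR}_\tau(R)=\max_{b\in[0,1]}\big\{b-\tau^{-1}\mathbb E(b-R)^+\big\}.$$
The case $\tau=1$ is the expected payoff, with maximizer $b=1$. Let $\mathrm{OPT}_\tau(D)$ be the supremum over feasible policies.

**Assumption 2.1 (Monotone benchmark).** There is a benchmark $\Gamma(\cdot)\le1$ such that $E\succeq D$ implies $\Gamma(E)\ge\Gamma(D)$. Given finite grids $G_1,\dots,G_n$ and a product law $E$ on them, an oracle returns a feasible policy $\sigma$, defined for all grid values, with $\mathrm{CVaR}_\tau(R(\sigma,E))\ge\Gamma(E)$.

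For a monotone maximization problem with an $\alpha$-approximation algorithm, take $\Gamma=\alpha\,\mathrm{OPT}_\tau$. For minimization, take the payoff to be one minus the cost, and $\Gamma$ to be one minus $\alpha$ times the optimal cost. Assumption 2.1 holds throughout. We also need *one* of the following.

**Assumption 2.2 (Known supports).** Each $D_i$ is supported in a known set of at most $m$ points. In this case Assumption 2.1 is needed only for laws on these sets.

**Assumption 2.3 (Free disposal).** Suppose probed values are replaced, possibly at random, by values no larger before being shown to a feasible policy. Then the resulting policy is feasible, and it earns at least what the original policy earns on the replaced values.

Assumption 2.2 with $\tau=1$ is the setting of Agarwal et al. (2024). Assumption 2.3 holds for Pandora's box, for prophet problems with any feasibility constraint, and for knapsack with random sizes and fixed rewards. It implies that $\mathrm{OPT}_\tau$ is monotone (Lemma D.1).

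In episode $k\in[K]$, fresh values are drawn from $D$. The learner plays a policy $\pi^k$ and observes the values it probes. The regret is
$$\mathrm{Regret}_\tau(K)=\sum_{k=1}^K\Big(\Gamma(D)-\mathrm{CVaR}_\tau(R(\pi^k,D))\Big).$$

**Notation:** For a law $P$, let $F_P$ be its distribution function and $P[g]$ the mean of $g$. Let $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2\le2$. For a failure probability $\delta\in(0,1)$, let $L=\log(20nmK/\delta)$, where $m:=K+1$ if the supports are unknown. The notation $\widetilde O$ hides powers of $L$. We have not optimized constants.

## 3 Lower Bounds

We first record the rate to be matched.

**Theorem 3.1.** *Fix $n\ge2$, $K\ge1$ and $\tau\in(0,1]$. There is a problem satisfying Assumptions 2.1–2.3, with $m=2$ and $\Gamma=\mathrm{OPT}_\tau$, on which every learner has, for some $D$,*
$$\mathbb E[\mathrm{Regret}_\tau(K)]\ge\tfrac1{32}\min\big\{K,\sqrt{\tau^{-1}nK}\big\}.$$

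*Proof sketch.* Probing one item and earning its value is a multi-armed bandit. We use Bernoulli items that fail with probability about $\tau/2$. ∎

This bound is essentially known, from Auer et al. (2002) for $\tau=1$ and Wang et al. (2023) for $\tau<1/2$. Appendix B gives a proof for all $\tau$. Next, Assumptions 2.2 and 2.3 cannot both be dropped.

**Proposition 3.2.** *There is a problem with $n=1$, $\tau=1$ and an exact oracle such that $\mathrm{OPT}_1(D)=1$ for all finitely supported $D$, yet every learner has expected regret at least $K/2$ on some such $D$.*

## 4 Optimistic Forecasting for a Single Item

Optimism alone does not give the rate we want. Let $D$ be uniform on $m=2K$ known points, and let a policy name a set and earn $1$ if the value falls in it. An exact oracle may return the support of its input. If that input is supported on the observed values and the top value, as a shifted empirical distribution is, then the regret is at least $K/2$. The learner must therefore choose its optimistic model so that the oracle cannot keep exploiting its errors.

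We isolate this task as a game with one item, of law $D$. In round $s=1,\dots,K$:

1. The forecaster announces a finite grid $G_s$ and a law $E_s$ on it.
2. An opponent, who may know $D$ and the whole past, reveals a *bet* $w_s:G_s\to[1/2,2]$ with $E_s[w_s]=1$.
3. A fresh $X_s\sim D$ is revealed. The opponent's wealth is multiplied by $w_s(Y_s)$, where $Y_s$ is $X_s$ rounded down to $G_s$.

The forecaster wants $E_s\succeq D$ in every round while keeping the wealth small. Define
$$\theta(p)=\arcsin\sqrt p,\qquad \psi_\Delta(p)=\sin^2\big((\theta(p)-\Delta)^+\big).$$
The map $\psi_\Delta$ subtracts a Bernstein bonus, since $0\le p-\psi_\Delta(p)\le2\Delta\sqrt{p(1-p)}+\Delta^2$. Let $\mathrm{Proj}_{\mathcal C}(P)$ be the minimizer of $\mathrm{KL}(Q\|P)$ over $Q\in\mathcal C$.

> **Algorithm 1: Bernstein-Forecast.** For round $s=1,\dots,K$:
>
> 1. If $N:=s-1$ belongs to $\{0,1,2,4,8,\dots\}$, start a new *epoch*.
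>    - Let $G$ be the known support set if there is one. Otherwise let $G=\{0,1,X_1,\dots,X_N\}$.
>    - If $N=0$, let $\mathcal C$ contain only the point mass at $\max G$. Otherwise let $\widehat F$ be the empirical distribution function of $X_1,\dots,X_N$, let $\Delta=2\sqrt{L/N}$, and let
>      $$\mathcal C=\big\{Q\text{ on }G:\ F_Q(x)\le\psi_\Delta(\widehat F(x))\ \text{ for all }x\in G\setminus\{\max G\}\big\}.$$
>    - Set $E_s=\mathrm{Proj}_{\mathcal C}(\mathrm{Unif}(G))$.
> 2. In all other rounds, set $E_s=\mathrm{Proj}_{\mathcal C}\big(E_{s-1}\cdot\frac{1+w_{s-1}}2\big)$.
> 3. Announce $G_s=G$ and $E_s$. Receive $w_s$ and $X_s$.

The argument of the projection in Line 2 is a probability law because $E_{s-1}[w_{s-1}]=1$.

**Theorem 4.1.** *Against any opponent, with probability at least $1-3\delta/(4n)$, for all $s\le K$,*
$$E_s\succeq D\qquad\text{and}\qquad\sum_{r=1}^s\log w_r(Y_r)\le2000L^3.$$

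*Proof sketch.* With high probability, every member of $\mathcal C$ dominates $D$. The set also contains a shifted copy $Q$ of the law of $Y_s$, at squared Hellinger distance $O(L^2/N)$ whatever the size of the grid. A bet that is profitable under $Q$ moves the forecast towards $Q$ in relative entropy, which starts at no more than $\log m$. We update with only half of the bet. This leaves a quadratic slack that pays for changing measure from $Q$ to the truth. ∎

The theorem does not say that $E_s$ is close to $D$ in total variation, which can take order $m$ samples. It says that an opponent who bets on a discrepancy reveals that discrepancy to the forecaster.

**Computational Efficiency:** Each projection is a planar lower convex hull and takes $O(|G|)$ arithmetic operations (Lemma C.1).

## 5 Monotone Stochastic Optimization

We now run one forecaster per item and let the oracle's policy place the bets.

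### 5.1 Augmented MDP and Bellman Equations

Fix a product law $E$ on finite grids, a policy $\sigma$ and a budget $b\in[0,1]$. The augmented state $h$ consists of the seed and the items probed so far, with their values. If $\sigma$ probes item $i$ at $h$ and sees $x$, the next state is written $(h,x)$. Define the expected shortfall by
$$V(h)=\begin{cases}(b-\text{payoff}(h))^+&\text{if }\sigma\text{ stops at }h,\\ E_i[V(h,\cdot)]&\text{if }\sigma\text{ probes }i\text{ at }h.\end{cases}$$
This defines $V(h)\in[0,1]$ even at states that have probability zero under $E$. For $\lambda\in(0,1]$ and any execution $h_0,\dots,h_T$ that probes $i_0,\dots,i_{T-1}$ and sees $y_0,\dots,y_{T-1}$,
$$\frac{1+\lambda V(h_T)}{1+\lambda V(h_0)}=\prod_{t=0}^{T-1}\frac{1+\lambda V(h_t,y_t)}{E_{i_t}[1+\lambda V(h_t,\cdot)]}.\tag{2}$$
Each factor, as a function of $y_t$, is a legal bet against $E_{i_t}$.

Identity (2) does the work of both the simulation lemma and the law of total variance in Wang et al. (2023). After taking logarithms, the first-order terms are the one-step model errors. The second-order terms of all probes combine into those of the two endpoints, so an episode pays for variance only once.

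### 5.2 Monotone-UCB

> **Algorithm 2: Monotone-UCB.** Set $\lambda=\min\{1,45\sqrt{nL^3/(\tau K)}\}$ and start a copy of Algorithm 1 for each item. For episode $k=1,\dots,K$:
>
> 1. Let $E^k$ be the product of the current forecasts, on their current grids. Keep it fixed during the episode. Obtain $\sigma^k$ from the oracle.
> 2. Choose $b_k\in[0,1]$ that maximizes $b-\tau^{-1}\mathbb E(b-R(\sigma^k,E^k))^+$ to within $1/K$. Let $V_k$ be the expected shortfall for $(E^k,\sigma^k,b_k)$.
> 3. Draw a seed and run $\sigma^k$. Whenever it probes item $i$ at state $h$:
>    - For each grid value $x$, compute $\widehat V(x)\in[0,1]$ with $|\widehat V(x)-V_k(h,x)|\le1/K$.
>    - Send the bet $w=(1+\lambda\widehat V)/E^k_i[1+\lambda\widehat V]$ to forecaster $i$.
>    - Observe $X_i$ and show $\sigma^k$ its value rounded down to the grid. Send $X_i$ to forecaster $i$, which advances one round.

Under Assumption 2.2 the rounding does nothing, and the oracle's policy is played unchanged.

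### 5.3 The Regret Bound

**Theorem 5.1.** *Under Assumptions 2.1 and 2.2, with probability at least $1-\delta$, Monotone-UCB satisfies*
$$\mathrm{Regret}_\tau(K)\le180\sqrt{\tau^{-1}nKL^3}.$$

*Proof sketch.* By optimism, the regret of an episode is at most $\tau^{-1}$ times the excess of the true expected shortfall over the model's, up to $1/K$. By (2) and Theorem 4.1, the logarithms of the left side of (2) sum to $O(nL^3)$ over all episodes. The choice of $b_k$ makes the model's shortfall at most $2\tau$, so removing the logarithms costs $O(\lambda\tau)$ per episode. The regret is thus $O(\lambda K+nL^3/(\lambda\tau))$. ∎

The bound holds for every $K$ and matches Theorem 3.1 up to $L^{3/2}$. Taking $\delta=1/(2K)$ gives the same rate in expectation. At $\tau=1$, it improves on Agarwal et al. (2024) by a factor of $\sqrt{nm}$, at the price of a higher power of the logarithm. It also gives a sample complexity bound.

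**Corollary 5.2.** *Let $\tau=1$. Under the assumptions of Theorem 5.1, $\widetilde O(n/\varepsilon^2)$ samples from $D$ suffice to find, with probability at least $1-2\delta$, a feasible policy with expected payoff at least $\Gamma(D)-\varepsilon$.*

A hypothesis in the sense of Guo et al. (2021) is a policy that probes every item. On known supports, their rate for strongly monotone problems therefore holds for all monotone problems, up to logarithms.

**Computational Efficiency:** Exact evaluation of a policy can be intractable, but simulation under $E^k$ suffices. By Hoeffding's inequality, $O(K^2L)$ simulated runs give each $\widehat V(x)$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $O(\tau^{-2}K^2L)$ runs give $b_k$. All tolerances are then met except with probability $\delta$. The theorem is trivial when $\tau<1/K$. Hence an episode needs one oracle call and $\mathrm{poly}(n,m,K,L)$ simulated runs and arithmetic operations.

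## 6 Arbitrary Distributions via Discretization

When the supports are unknown, Algorithm 1 uses past observations as its grid. A fixed fine grid would not do, since the payoff may be discontinuous in the values, as it is for knapsack. The sample grid has little *probability* between consecutive points, and this is all our proof needs.

Wang et al. (2023) run a policy in an imagined discretized MDP and couple it to the real one. In the same way, our policy sees rounded values, and free disposal ensures that the real payoff is at least the imagined one.

**Theorem 6.1.** *Under Assumptions 2.1 and 2.3, the bound of Theorem 5.1 holds for arbitrary laws $D_1,\dots,D_n$ on $[0,1]$, with $m=K+1$. So does Corollary 5.2.*

We assume nothing about densities or the form of the oracle's policies. For example, any $\alpha$-approximation for stochastic knapsack with finitely supported sizes, adaptive or not, yields $\alpha$-regret $\widetilde O(\sqrt{nK})$ for arbitrary bounded sizes, with the total reward normalized to one.

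In search problems, the total probing cost can be much larger than the prize. It need not enter the bound.

**Corollary 6.2.** *Let $\tau=1$, and let the payoff be a prize in $[0,1]$ minus known nonnegative probing costs of arbitrary total. Suppose that policies may stop at any time, free disposal holds and the oracle is exact. Then regret $\widetilde O(\sqrt{nK})$ against the optimal policy is attainable with probability at least $1-\delta$.*

This covers Pandora's box with tree precedence constraints or matroid constraints. For these, Agarwal et al. (2024) obtain $\widetilde O(n(1+C)\sqrt K)$, where $C$ is the total cost. For the classical problem it recovers the rate of Liu et al. (2025).

## 7 Concluding Remarks

We determined the minimax regret of monotone stochastic optimization with semi-bandit feedback up to logarithmic factors, for both the mean and CVaR. The rate is that of an $n$-armed bandit, although a policy may probe all $n$ items adaptively.

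We do not know whether any dependence on $\log m$ is necessary without free disposal. Our forecaster also uses the full value of each probed item, so our results do not cover censored or binary feedback.

# Appendices

## A Concentration Lemmas

A *lower interval* is a set $[0,u]$ or $[0,u)$. Let $F^\dagger$ denote the quantile function of $F$.

**Lemma A.1.** *Let $\widehat D$ be the empirical law of $N$ independent samples from any law $D$ on $[0,1]$. With probability at least $1-4\sqrt Ne^{-L}$, every lower interval $I$ satisfies*
$$|\theta(\widehat D(I))-\theta(D(I))|\le2\sqrt{L/N}.$$

*Proof.* Write the samples as $F_D^\dagger(U_1),\dots,F_D^\dagger(U_N)$ with independent uniform $U_r$. The preimage of $I$ under $F_D^\dagger$ is an interval that starts at $0$ and has length $D(I)$.

Let $M=\lceil\frac\pi2\sqrt N\rceil$ and choose $0=p_0<\dots<p_M=1$ with $\theta(p_j)$ equally spaced. The spacing is at most $1/\sqrt N$, and there are at most $2\sqrt N$ interior points. Let $\widehat p_j$ be the fraction of the $U_r$ below $p_j$.

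By the Chernoff bound, the Bernoulli relative entropy satisfies $\mathrm{kl}(\widehat p_j,p_j)\le L/N$ except with probability $2e^{-L}$. By Jensen's inequality,
$$\mathrm{kl}(q,p)\ge-2\log\Big(\sqrt{qp}+\sqrt{(1-q)(1-p)}\Big)=-2\log\cos(\theta(q)-\theta(p))\ge(\theta(q)-\theta(p))^2.$$
So, with the stated probability, $|\theta(\widehat p_j)-\theta(p_j)|\le\sqrt{L/N}$ for all $j$.

Almost surely no $U_r$ equals a $p_j$. Then $p_j\le D(I)\le p_{j+1}$ implies $\widehat p_j\le\widehat D(I)\le\widehat p_{j+1}$. The error at $I$ is therefore at most $(\sqrt L+1)/\sqrt N\le2\sqrt{L/N}$. ∎

**Lemma A.2.** *Let $P$ be a law on a finite grid $G$, and let $a>0$. Define $Q$ on $G$ by $F_Q(x)=\psi_a(F_P(x))$ for $x<\max G$. Then*
$$d_H^2(P,Q)\le a^2\big(10+(\log(1/a))^+\big).$$

*Proof.* If $a>\pi/6$, then $10a^2>2$ and the claim is trivial. Assume $a\le\pi/6$.

Let $Z$ have density $g(t)=\sin2t$ on $[0,\pi/2]$ and zero elsewhere, so that $\Pr(Z\le t)=\sin^2t$ on this interval. Map a real $t$ to the smallest $x\in G$ with $t\le\theta(F_P(x))$, or to $\max G$ if there is none. This map sends the law of $Z$ to $P$ and the law of $Z+a$ to $Q$. By data processing,
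$$d_H^2(P,Q)\le\int_{\mathbb R}\big(\sqrt{g(t)}-\sqrt{g(t-a)}\big)^2dt.$$
On each of the regions $t<2a$ and $t>\pi/2-a$, bound the integrand by $g(t)+g(t-a)$. Each region contributes at most $\sin^22a+\sin^2a\le5a^2$.

On the remaining region, use $((\sqrt g)')^2\le1/\sin2t$. By Cauchy–Schwarz and Fubini, this region contributes at most
$$a^2\int_a^{\pi/2-a}\frac{dt}{\sin2t}=a^2\log\cot a\le a^2\log(1/a).\qquad∎$$

**Lemma A.3.** *For laws $P,Q$ on a finite set $G$ and any $w:G\to[1/2,2]$,*
$$P[w^{1/4}]\le\exp\Big(\tfrac12Q\big[\log\tfrac{1+w}2\big]+5d_H^2(P,Q)\Big).$$

*Proof.* Let $v=\frac14\log w$ and $\xi=e^v-1$. Then $e^{|v|}\le2^{1/4}$, so $|\xi|\le1$, $\xi\le v+0.6v^2$ and $\xi^2\le1.42v^2$. Since $\log\cosh z\ge z^2/2-z^4/12$ and $|v|\le0.174$,
$$\tfrac12\log\tfrac{1+w}2=v+\tfrac12\log\cosh2v\ge v+0.97v^2\ge\xi+\xi^2/4.\tag{3}$$
Write $d=d_H(P,Q)$. The identity $P-Q=2\sqrt Q(\sqrt P-\sqrt Q)+(\sqrt P-\sqrt Q)^2$ and Cauchy–Schwarz give
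$$P[\xi]\le Q[\xi]+2d\sqrt{Q[\xi^2]}+d^2\le Q[\xi+\xi^2/4]+5d^2.$$
Now apply (3) and $P[w^{1/4}]=1+P[\xi]\le e^{P[\xi]}$. ∎

## B Proofs for Lower Bounds

*Proof of Theorem 3.1.* A policy probes one item, possibly chosen at random, and earns its value. A $\{0,1\}$-valued payoff that equals $0$ with probability $p\le\tau$ has $\mathrm{CVaR}_\tau=1-p/\tau$.

Let $\varepsilon=\frac14\min\{1,\sqrt{n/(\tau K)}\}$. Under $D^0$, every item is Bernoulli and equals $0$ with probability $\tau/2$. Under $D^j$, item $j$ instead equals $0$ with probability $(1-\varepsilon)\tau/2$. Let $T_j$ count the probes of item $j$. The expected regret under $D^j$ is $\frac\varepsilon2(K-\mathbb E_jT_j)$.

By $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$, one probe of item $j$ contributes at most $2\tau\varepsilon^2$ to the relative entropy between the histories under $D^0$ and $D^j$. The total is thus at most $2\tau\varepsilon^2\mathbb E_0T_j$ (Lattimore and Szepesvári, 2020, Lemma 15.1). Pinsker's inequality gives
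$$\mathbb E_jT_j\le\mathbb E_0T_j+K\varepsilon\sqrt{\tau\,\mathbb E_0T_j}.$$
By Jensen's inequality, the average of the right side over $j$ is at most $K/n+K\varepsilon\sqrt{\tau K/n}\le3K/4$. Hence some $D^j$ has expected regret at least $\varepsilon K/8$. ∎

*Proof of Proposition 3.2.* A policy names a finite set $A\subset[0,1]$, probes the item and earns $\mathbf 1\{X\in A\}$. The oracle returns the support of its input, and $\Gamma\equiv1$.

Draw $2K$ independent uniform points of $[0,1]$, and let $D$ be uniform on them. In each episode, with probability at least $1/2$, the value is a point not seen before. On this event it is uniform on $[0,1]$ given the history and $A$, so it lies in $A$ with probability zero. The expected regret, averaged over $D$, is therefore at least $K/2$. ∎

## C Proofs for Bernstein-Forecast

The first lemma is the Pythagorean inequality of Csiszár (1975), with an explicit formula for our sets. Write $\mathcal C=\{Q:F_Q\le c\text{ on }G\}$. Here $c\ge0$ is nondecreasing, $c(\max G)=1$, and $c<1$ elsewhere.

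**Lemma C.1.** *Let $P$ be a law on $G$ with $P(\max G)>0$. Let $\varphi$ be the lower convex hull of $(0,0)$ and the points $(F_P(x),c(x))$ for $x\in G$. Then $P^*=\mathrm{Proj}_{\mathcal C}(P)$ has distribution function $\varphi\circ F_P$, and*
$$\mathrm{KL}(Q\|P^*)\le\mathrm{KL}(Q\|P)\qquad\text{for all }Q\in\mathcal C.$$

*Proof.* The function $\varphi$ is nondecreasing, with $\varphi(0)=0$ and $\varphi(1)=1$. So $\varphi\circ F_P$ defines a law $P^*\in\mathcal C$. By convexity, $\rho=dP^*/dP$ is nondecreasing on the support of $P$. It increases only after hull vertices, which are points $x$ with $F_{P^*}(x)=c(x)$.

Take $Q\in\mathcal C$ with $\mathrm{KL}(Q\|P)<\infty$. At the vertices, $F_Q\le F_{P^*}$. Hence $Q$ has no mass where $\rho=0$, and summation by parts gives $Q[\log\rho]\ge P^*[\log\rho]$. Therefore
$$\mathrm{KL}(Q\|P)=\mathrm{KL}(Q\|P^*)+Q[\log\rho]\ge\mathrm{KL}(Q\|P^*)+\mathrm{KL}(P^*\|P).$$
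This proves that $P^*$ is the projection, and gives the inequality. ∎

Every member of $\mathcal C$ has positive mass at $\max G$, so the lemma applies to every projection in Algorithm 1.

*Proof of Theorem 4.1.* Apply Lemma A.1 to the first $N$ values for each $N\in\{1,2,4,\dots\}$ below $K$. Let $\mathcal G$ be the event that all these bounds hold. It fails with probability at most $14\sqrt Ke^{-L}$.

**Optimism:** For either choice of grid, $G$ contains $X_1,\dots,X_N$, has at most $m$ points, and satisfies $D([\min G,\max G])=1$. If $N=0$, the forecast is the point mass at $\max G$, which dominates $D$.

Let $N\ge1$, $E\in\mathcal C$ and $u\in[\min G,\max G)$. Let $x$ be $u$ rounded down to $G$. On $\mathcal G$,
$$F_E(u)=F_E(x)\le\psi_\Delta(\widehat F(x))\le F_D(x)\le F_D(u).$$
For all other $u$, the inequality $F_E(u)\le F_D(u)$ is trivial. Thus $E_s\succeq D$ for all $s$.

**A nearby member of $\mathcal C$:** Fix an epoch, and let $P$ be the law of a fresh value rounded down to $G$. If $N=0$, let $Q$ be the point mass at $\max G$. Otherwise let $Q$ be the law from Lemma A.2 with $a=2\Delta$. Both $P$ and $Q$ are determined when the epoch starts.

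Suppose $N\ge1$. Take $x\in G\setminus\{\max G\}$ and let $x'$ be the next grid point. The lower interval $[0,x')$ has true mass $F_P(x)$. Its empirical mass is $\widehat F(x)$, because no sample lies strictly between $x$ and $x'$. On $\mathcal G$ we therefore have
$$\theta(F_P(x))-2\Delta\le\theta(\widehat F(x))-\Delta,$$
which shows that $Q\in\mathcal C$.

The epoch has at most $N$ rounds, and $a^2=16L/N$. By Lemma A.2, the sum of $d_H^2(P,Q)$ over its rounds is at most
$$16L\big(10+\tfrac12\log K\big)\le64L^2.\tag{4}$$
The same bound holds for the single round with $N=0$.

**Bets against $Q$:** On $\mathcal G$, Lemma C.1 gives, for each round $s$ of the epoch,
$$\mathrm{KL}\Big(Q\,\Big\|\,\mathrm{Proj}_{\mathcal C}\big(E_s\tfrac{1+w_s}2\big)\Big)\le\mathrm{KL}(Q\|E_s)-Q\big[\log\tfrac{1+w_s}2\big].$$
In the first round of the epoch, $\mathrm{KL}(Q\|E_s)\le\mathrm{KL}(Q\|\mathrm{Unif}(G))\le\log m$. Telescoping over any initial segment of the epoch gives
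$$\sum_sQ\big[\log\tfrac{1+w_s}2\big]\le\log m\le L.\tag{5}$$

**Change of measure:** Let $P_r,Q_r$ be the laws of the epoch containing round $r$. Given the past and $w_r$, the value $Y_r$ has law $P_r$. By Lemma A.3,
$$M_s=\prod_{r\le s}w_r(Y_r)^{1/4}\exp\Big(-\tfrac12Q_r\big[\log\tfrac{1+w_r}2\big]-5d_H^2(P_r,Q_r)\Big)$$
is a nonnegative supermartingale with $M_0=1$. This step does not use $\mathcal G$. By Ville's inequality, $\max_sM_s\le e^L$ except with probability $e^{-L}$.

There are at most $2+\log_2K\le1.5L$ epochs. On both events, (4) and (5) give, for every $s$,
$$\sum_{r\le s}\log w_r(Y_r)\le4L+1.5L\,(2L+20\cdot64L^2)\le2000L^3.$$
The total failure probability is at most $15\sqrt Ke^{-L}\le3\delta/(4n)$. ∎

## D Proofs for Monotone-UCB

### D.1 Regret

*Proof of Theorems 5.1 and 6.1.* The regret is at most $K$, which gives the claim if $\lambda=1$. Assume $\lambda<1$.

**The good event:** Give each item a tape of $K$ independent values, whose $s$-th cell is read at its $s$-th probe. This generates the same process, because items are independent and each is probed at most once per episode.

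Fix item $i$, and condition on the other tapes and on all randomness of the algorithm and oracle. The $s$-th bet sent to forecaster $i$ is then a function of the first $s-1$ cells of its tape. If there is no $s$-th probe, set this bet to $1$. The bet takes values in $[1/2,2]$ and has mean one under the current forecast, so Theorem 4.1 applies.

By a union bound over items, with probability at least $1-3\delta/4$,
$$E^k\succeq D\ \text{ for all }k,\qquad\sum_{\text{all probes}}\log w(Y)\le2000nL^3.\tag{6}$$

**Regret decomposition:** Let $\mathcal F_k$ contain everything before the seed of episode $k$ is drawn, including $\sigma^k$ and $b_k$. Let $v_k$ and $\ell_k$ be the values of $V_k$ at the first and last augmented states of the episode. Define
$$\mu_k=\mathbb E[v_k\mid\mathcal F_k]=\mathbb E(b_k-R(\sigma^k,E^k))^+,\qquad\bar\ell_k=\mathbb E[\ell_k\mid\mathcal F_k].$$
Line 2 gives $b_k-\mu_k/\tau+1/K\ge\mathrm{CVaR}_\tau(R(\sigma^k,E^k))\ge0$, so $\mu_k\le2\tau$. On the event (6), Assumption 2.1 also gives
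$$\Gamma(D)\le\Gamma(E^k)\le b_k-\mu_k/\tau+1/K.$$
The policy $\pi^k$ actually played is $\sigma^k$ fed with rounded values. Its shortfall below $b_k$ equals $\ell_k$ under Assumption 2.2 and is at most $\ell_k$ under Assumption 2.3. In either case, $\mathrm{CVaR}_\tau(R(\pi^k,D))\ge b_k-\bar\ell_k/\tau$. Hence
$$\mathrm{Regret}_\tau(K)\le1+\tau^{-1}\sum_{k=1}^K(\bar\ell_k-\mu_k).\tag{7}$$

**Summing over probes:** The map $z\mapsto\log(1+\lambda z)$ is $1$-Lipschitz on $[0,1]$. So the logarithm of each factor in (2) exceeds the corresponding $\log w(Y)$ by at most $2/K$. There are at most $nK$ probes. By (2) and (6),
$$\sum_k\log(1+\lambda\ell_k)\le\sum_k\log(1+\lambda v_k)+2000nL^3+2n.\tag{8}$$

**Removing the logarithms:** We have $\mathbb E[1+\lambda v_k\mid\mathcal F_k]\le e^{\lambda\mu_k}$. By convexity, $(1+\lambda z)^{-1}\le1-\frac\lambda{1+\lambda}z$ on $[0,1]$, so
$$\mathbb E[(1+\lambda\ell_k)^{-1}\mid\mathcal F_k]\le e^{-\lambda\bar\ell_k/(1+\lambda)}.$$
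Apply Markov's inequality to the two resulting product supermartingales. Except with probability $2e^{-L}\le\delta/4$,
$$\sum_k\log(1+\lambda v_k)\le\lambda\sum_k\mu_k+L,\qquad\sum_k\log(1+\lambda\ell_k)\ge\frac\lambda{1+\lambda}\sum_k\bar\ell_k-L.$$
Insert these in (8), and use $2n+2L\le nL^3$, $\lambda\le1$ and $\mu_k\le2\tau$. This gives
$$\sum_k(\bar\ell_k-\mu_k)\le\lambda\sum_k\mu_k+\frac{1+\lambda}\lambda\,2001nL^3\le2\lambda\tau K+\frac{4002nL^3}\lambda.$$
By (7) and the choice of $\lambda$,
$$\mathrm{Regret}_\tau(K)\le1+(90+89)\sqrt{\tau^{-1}nKL^3}\le180\sqrt{\tau^{-1}nKL^3}.\qquad∎$$

The probabilistic steps use only that $\widehat V\in[0,1]$ is computed before the probe. If the estimates come from simulation, the conclusion therefore holds on the additional event that all tolerances are met.

### D.2 Consequences

*Proof of Corollary 5.2, under either assumption.* Use $K$ samples to simulate $K$ episodes, with $K=\widetilde O(n/\varepsilon^2)$ chosen so that $180\sqrt{nL^3/K}\le\varepsilon/2$. With probability at least $1-\delta$, some $\pi^k$ has expected payoff at least $\Gamma(D)-\varepsilon/2$.

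By Hoeffding's inequality, $O(\varepsilon^{-2}\log(2K/\delta))$ fresh samples evaluate all $K$ policies to within $\varepsilon/4$, except with probability $\delta$. Return the empirically best one. ∎

**Lemma D.1.** *Under Assumption 2.3, $E\succeq D$ implies $\mathrm{OPT}_\tau(E)\ge\mathrm{OPT}_\tau(D)$.*

*Proof.* For uniform $U$, the pair $(F_{D_i}^\dagger(U),F_{E_i}^\dagger(U))$ couples $D_i$ and $E_i$ with the first coordinate at most the second. On observing a value from $E_i$, draw the first coordinate from its conditional law and show it to a feasible policy $\sigma$. The policy sees independent values with law $D$. By free disposal, the real payoff stochastically dominates $R(\sigma,D)$, so its CVaR is at least as large. Take the supremum over $\sigma$. ∎

*Proof of Corollary 6.2.* Let $\sigma$ be optimal for a finitely supported $E$. At almost every state reached under $E$, its expected future cost is at most $1$, since otherwise stopping would be strictly better. In particular, each probe it makes costs at most $1$.

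Split an execution into blocks, ending a block as soon as its cost exceeds $2$. Each block costs at most $3$. By Markov's inequality, each is completed with conditional probability at most $1/2$. The total cost therefore exceeds $3j$ with probability at most $2^{-j}$.

Set $j=\lceil\log_2K\rceil$, and modify the oracle's policy to stop before any probe that would take its total cost above $3j$. Its expected payoff under $E$ is at least $\mathrm{OPT}_1(E)-1/K$, and its payoff always lies in $[-3j,1]$. The benchmark $\mathrm{OPT}_1-1/K$ is monotone by the coupling in Lemma D.1. Rescale payoffs to $[0,1]$ and apply Theorem 6.1. In the original units, the regret is at most
$$1+180(1+3j)\sqrt{nKL^3}.\qquad∎$$
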